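# The Secrecy Capacity Region of the Discrete Broadcast Wiretap Channel with Asymmetric Side Information: A Stationary Formula and a Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized encoder that knows an i.i.d. state sequence non-causally sends confidential messages over a finite memoryless channel to several receivers, each of which knows part of the state. Le Treust, Zaidi and Lasaulce gave an inner bound for two receivers. We obtain three results. First, their inequalities give the secrecy capacity region exactly, for any number of receivers, once suitable stationary memory variables are added and the closure is taken. The formula involves one channel use, but the sizes of its auxiliary alphabets are not bounded. Second, the region is a sharp threshold. Inside it, the maximal error and the semantic leakage vanish exponentially. Outside it, error plus total variation leakage is at least one, up to an exponentially small term. Third, we compute the region in closed form for a family of two-receiver erasure channels. For this family the earlier bound is loose at every block length, and no memory of bounded size attains the whole region in our formula.

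## I. Introduction

Information-theoretic secrecy goes back to Shannon [1]. Wyner [2] and Csiszár and Körner [3] found the secrecy capacity with one legitimate receiver and no state. Chen and Vinck [4] obtained an achievable rate when the encoder knows a state non-causally, as in Gel'fand and Pinsker [5]. Goldfeld, Cuff and Permuter [6] improved that rate with an inner code layer and proved semantic security; see also [7]. For two receivers, Marton's scheme [8] was adapted to states by Steinberg and Shamai [9], and to an eavesdropper in [10], [11]. These inner bounds were shown to be tight only for special classes of channels.

Our starting point is the work of Le Treust, Zaidi and Lasaulce [12], which treats the state, the two receivers and the eavesdropper together. Their main theorem states that the convex hull of a region $\mathcal R_I$, defined by three inequalities, is achievable with weak secrecy. It comes with no converse.

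The closest recent results concern the broadcast channel without state or secrecy. Huang, Liu and Liu [13] showed that Marton's region is not always optimal. Salek and Smith [14] then characterized the capacity region by one channel use and auxiliary variables of unbounded size that satisfy a stationarity condition. We take from [14] the idea of a stationary memory and the use of a random position within a block in the converse. Our treatment of the eavesdropper is also related to their lower bound on hidden Markov entropy rates [14, Theorem 2].

Strong converses are known for the wiretap channel [15], [16], for private communication over a quantum channel [17], and for the broadcast channel without secrecy [18]. These results do not cover secrecy with encoder state information or with several receivers.

We go beyond these works in three ways.

- The inner bound of [12] is replaced by an exact characterization. This needs two ingredients that the capacity formula of [14] does not have: a bound on what the eavesdropper accumulates over time, and a way for the encoder's memory to hold future states while the state sequence stays i.i.d. The same type of degradation condition provides both.
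- Weak secrecy is strengthened to exponential semantic security, and an exponential strong converse is proved.
- For a family of channels within the model of [12], we find the capacity region explicitly. When the first rate is maximal, the second rate exceeds the one allowed by [12] by a factor that approaches 2 within the family.

Section II gives the model and the main result, Theorem 4. Section III relates it to earlier regions, and Section IV proves it. Section V treats the erasure channels. Section VI concludes.

## II. Channel model

All alphabets are finite and logarithms are in base 2. We write $h$ for the binary entropy, $\|\cdot\|$ for total variation distance (half the $\ell_1$ distance), $[n]=\{1,\dots,n\}$ and $Z^n=(Z(1),\dots,Z(n))$. Closure and convex hull are denoted by cl and co.

The receivers are indexed by $\mathcal K=[K]$, and $J$ always denotes a nonempty subset of $\mathcal K$. We put $R_J=\sum_{k\in J}R_k$, $M_J=\prod_{k\in J}M_k$, $m_J=(m_k)_{k\in J}$ and $U_J=(U_k)_{k\in J}$. The vector $(R-\eta)^+$ has entries $\max(R_k-\eta,0)$.

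The state $S=(S_0,S_1,\dots,S_K)$ is i.i.d. with law $P_s$ and is independent of the messages. The encoder knows $S^n$ non-causally, and decoder $k$ knows $S_k^n$. The channel $T(y_1,\dots,y_K,z|x,s)$ is memoryless. The eavesdropper observes $Z$, and decoder $k$ observes
$$O_k=(Y_k,S_k).$$
The model of [12] is the case $K=2$ with $S_0$ constant.

**Definition 1.** An $(n,M_1,\dots,M_K)$-code consists of a randomized encoder $f(x^n|m,s^n)$, where $m=(m_1,\dots,m_K)\in\prod_k[M_k]$, and decoding functions $\hat m_k=g_k(O_k^n)$. For uniform $m$, put
$$P_e=\Pr(\hat m\ne m),\qquad \delta=\|P_{mZ^n}-P_mP_{Z^n}\|.$$
Let $P_e^{\max}$ be the largest error probability over all $m$. Let $I^{\max}$, the semantic leakage, be the largest value of $I(m;Z^n)$ over all distributions of $m$.

The encoder is written as a map in [12]. Local randomness is needed there too, since the bound contains Wyner's rate when there is no state. We keep the notion of achievability of [12].

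**Definition 2.** A vector $R\in\mathbb R_+^K$ is achievable if for every $\varepsilon>0$ some code satisfies, with uniform messages and for all $k$ and $J$,
$$\log M_k\ge n(R_k-\varepsilon),\qquad H(m_J|Z^n)\ge n(R_J-\varepsilon),\qquad P_e\le\varepsilon .$$
The secrecy capacity region $\mathcal R$ is the set of achievable vectors.

The set $\mathcal R$ is closed, and it is stable under decreasing coordinates.

### A. Main result

For two channels with the same input, write $W\preceq W'$ if $W$ is degraded with respect to $W'$, that is, if $W$ is $W'$ followed by some channel.

**Definition 3.** Let $\mathcal G$ be a finite set, and let $\alpha_1,\dots,\alpha_K,\beta,\gamma$ be channels with input in $\mathcal G$. Consider $G,G'\in\mathcal G$, $U=(U_1,\dots,U_K)$ and $Y=(Y_1,\dots,Y_K)$ with a joint law of the form
$$P(g,g',u,x,s)\,T(y,z|x,s)\,\beta(b|g)\,\gamma(c|g)\prod_k\alpha_k(a_k|g).\tag{1}$$
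The law is *admissible* if the following conditions hold.

- **(C1)** $G$ and $G'$ have the same distribution, which is positive on $\mathcal G$. The state $S$ has law $P_s$ and is independent of $C$.
- **(C2)** $\alpha_k\preceq P_{A_kU_kO_k|G'}$ for every $k$.
- **(C3)** $P_{BZ|G'}\preceq\beta$ and $P_{CS|G'}\preceq\gamma$.

Let $\mathcal R_M$ be the set of $R\in\mathbb R_+^K$ such that, for some admissible law and every $J$,
$$R_J\le\varphi_J:=\min\{H(U_J|Z,B,G'),\,H(U_J|S,C,G')\}-\sum_{k\in J}H(U_k|O_k,A_k).\tag{2}$$

**Theorem 4.** *For every finite channel as above and every $K\ge1$,*
$$\mathcal R=\operatorname{cl}\mathcal R_M .$$
*Moreover:*

*(a) If $R\in\mathcal R$ and $\eta>0$, there is $\nu>0$ such that, for all large $n$, some code has $\log M_k\ge n(R_k-\eta)$ for all $k$, $P_e^{\max}\le2^{-\nu n}$ and $I^{\max}\le2^{-\nu n}$.*

*(b) If $R\in\mathbb R_+^K\setminus\mathcal R$, there is $\nu>0$ such that every code with $\log M_k\ge nR_k$ for all $k$ satisfies $P_e+\delta\ge1-2^{1-\nu n}$.*

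An encoder that ignores the messages has $P_e+\delta\le1$. By (b), no code does asymptotically better outside $\mathcal R$.

## III. Interpretation

For $K=2$, the inequalities (2) read
$$\begin{aligned}
R_k&\le I(U_k;Y_k,S_k,A_k)-\max\{I(U_k;Z,B,G'),\,I(U_k;S,C,G')\},\qquad k=1,2,\\
R_1+R_2&\le I(U_1;Y_1,S_1,A_1)+I(U_2;Y_2,S_2,A_2)-I(U_1;U_2)\\
&\qquad-\max\{I(U_1,U_2;Z,B,G'),\,I(U_1,U_2;S,C,G')\}.
\end{aligned}$$
When $|\mathcal G|=1$, the variables $A_k,B,C$ are independent noise and (C2)–(C3) hold automatically. With $S_0$ constant, we then obtain exactly $\mathcal R_I$.

The variables $G$ and $G'$ are the encoder's memory before and after a channel use. Decoder $k$ knows *at least* $A_k$ about $G$, the eavesdropper knows *at most* $B$, and the past states reveal *at most* $C$. Conditions (C2) and (C3) say that these statements remain true one step later. The memory $G$ may be correlated with $S$, which is how non-causal knowledge enters.

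Theorem 4 also characterizes the capacity in the three submodels. The case $K=1$ is the setting of [4], [6]. A constant state gives the private-message setting of [10], [11], and a constant $Z$ gives that of [9]. Being exact, the region contains the secrecy or private-message rates of all these works. With neither state nor eavesdropper and $K=2$, it is another description of the region in [14].

As in [14], the number of auxiliary variables is fixed but their alphabets are not. We therefore do not claim an algorithm that computes $\mathcal R$ for every channel. Theorem 6 shows that no cardinality bound is possible for our formula. It also shows that three memory states can outperform the bound of [12] applied to blocks of any prescribed length, on a suitable channel.

## IV. Proof of Theorem 4

An *$n$-letter law* is a distribution $P_s^{\otimes n}(s^n)P(u,x^n|s^n)T^{\otimes n}(y^n,z^n|x^n,s^n)$ with finite $U_1,\dots,U_K$. For such a law, put
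$$\Phi_J=\min\{H(U_J|Z^n),\,H(U_J|S^n)\}-\sum_{k\in J}H(U_k|O_k^n).$$
Let $\mathcal B_n$ be the set of $R\in\mathbb R^K_+$ with $nR_J\le\Phi_J$ for all $J$, for some $n$-letter law. In the model of [12], $\mathcal B_1=\mathcal R_I$, and $\mathcal B_n$ is the same bound applied to blocks of length $n$.

We will use the implication
$$\Phi_J\ge n(R_J-|J|\eta)\ \text{ for all }J\quad\Longrightarrow\quad(R-\eta)^+\in\mathcal B_n.\tag{3}$$
To prove it, replace $U_k$ by a constant whenever $R_k\le\eta$. Then $\Phi_J$ becomes $\Phi_{J'}$, where $J'=\{k\in J:R_k>\eta\}$, or zero if $J'$ is empty.

**From an admissible law to a block law.**

**Lemma 1.** *For every admissible law and every $n$, there is an $n$-letter law with $\Phi_J\ge n\varphi_J-|J|\log|\mathcal G|$ for all $J$.*

*Proof.* Put $\Omega=(G',U,X,S,Y,Z)$. Draw $G(1)$ from $P_G$. For $i=1,\dots,n$, draw
$$\Omega(i)=(G(i+1),U(i),X(i),S(i),Y(i),Z(i))$$
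from $P_{\Omega|G}(\cdot|G(i))$ with fresh randomness. By (C1), each $(G(i),\Omega(i))$ has the law of $(G,\Omega)$.

Let $V$ be a function of $G(1),\Omega(1),\dots,\Omega(i-1)$. Then $V-G(i)-\Omega(i)$ is a Markov chain, so the law of $(V,\Omega(i))$ is determined by the channel $P_{V|G(i)}$. By (1), this has two consequences.

- If $P_{V|G(i)}\preceq\beta$, then $(V,\Omega(i))$ has the law of $(\tilde B,\Omega)$, where $\tilde B$ is obtained by passing $B$ through a channel. The same holds with $\gamma$ and $C$.
- If $\alpha_k\preceq P_{V|G(i)}$, then passing $V$ through a channel gives $\tilde V$ such that $(\tilde V,\Omega(i))$ has the law of $(A_k,\Omega)$.

We claim that, for every $i$,
$$P_{Z^{i-1}|G(i)}\preceq\beta,\qquad P_{S^{i-1}|G(i)}\preceq\gamma,\qquad\alpha_k\preceq P_{G(1)U_k^{i-1}O_k^{i-1}|G(i)}.\tag{4}$$
For $i=1$, the first two channels have constant output and the last is the identity, so (4) holds. Suppose it holds at $i$. By (C3),
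$$P_{Z^i|G(i+1)}=P_{\tilde BZ|G'}\preceq P_{BZ|G'}\preceq\beta,$$
and likewise for $S^i$. With $V=(G(1),U_k^{i-1},O_k^{i-1})$, condition (C2) gives
$$\alpha_k\preceq P_{A_kU_kO_k|G'}=P_{\tilde VU_k(i)O_k(i)|G(i+1)}\preceq P_{VU_k(i)O_k(i)|G(i+1)} .$$
This proves (4).

By (4), $(S^{i-1},S(i))$ has the law of $(\tilde C,S)$. Since $S$ is independent of $C$, the sequence $S^n$ is i.i.d. with law $P_s$. By (1), the outputs have law $T^{\otimes n}$ given $(U^n,X^n,S^n)$. We thus have an $n$-letter law with auxiliary variables $U_k^n$.

For decoder $k$, the chain rule, (4) and data processing give
$$\begin{aligned}
H(U_k^n|O_k^n)&\le\log|\mathcal G|+\sum_iH(U_k(i)|O_k(i),G(1),U_k^{i-1},O_k^{i-1})\\
&\le\log|\mathcal G|+nH(U_k|O_k,A_k).
\end{aligned}$$

For the eavesdropper, put $E_i=H(U_J^i|Z^i,G(i+1))$ and $E_0=0$. Then
$$\begin{aligned}
E_i&=H(U_J(i)|Z^i,G(i+1))+H(U_J^{i-1}|U_J(i),Z^i,G(i+1))\\
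&\ge H(U_J|Z,\tilde B,G')+H(U_J^{i-1}|Z^{i-1},G(i),\Omega(i))\\
&\ge H(U_J|Z,B,G')+E_{i-1}.
\end{aligned}$$
The last step uses data processing and the Markov property. Hence $H(U_J^n|Z^n)\ge E_n\ge nH(U_J|Z,B,G')$. The same argument gives $H(U_J^n|S^n)\ge nH(U_J|S,C,G')$. Combining the three bounds proves the lemma. ∎

**The coding scheme.** We use the random binning method of Yassaee, Aref and Gohari [10], followed by a random partition of the messages in the manner of Willems [19].

**Lemma 2.** *The conclusion of Theorem 4(a) holds for every $R\in\mathcal B_{n_0}$ and every $n_0$.*

*Proof.* It suffices to treat $n_0=1$. For general $n_0$, apply that case to $T^{\otimes n_0}$ with a smaller slack. Send a fixed letter in the fewer than $n_0$ remaining positions, whose outputs are independent of everything else.

A receiver with $R_k\le\eta$ gets a single message and is removed from $\mathcal K$. Let $P$ be the $n$-fold product of the given law. Call a quantity *small* if it is at most $2^{-\nu n}$ for some $\nu>0$ and all large $n$. Put
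$$M_k=\lceil2^{n(R_k-\eta)}\rceil\ge2,\qquad L_k=\lceil2^{n(H(U_k|O_k)+\eta/2)}\rceil,\qquad\Lambda_J=\prod_{k\in J}nM_kL_k .$$
Since $R\in\mathcal B_1$, for large $n$ and for both $V=S$ and $V=Z$ we have
$$\log\Lambda_J\le n\big(H(U_J|V)-\eta/3\big).\tag{5}$$

- *Generation of the bins.* Every sequence $u_k^n$ receives an independent uniform label $(i_k,j_k)\in[nM_k]\times[L_k]$. For a given labelling, $P$ extends to the labels $(i,j)=(i_k,j_k)_k$ of $U^n$.
- *Encoder.* Given $(i,j)$ and $s^n$, it draws $x^n$ from $P(x^n|i,j,s^n)$, or sends a fixed word if this is undefined. Later $j$ will be fixed and $i$ will be chosen from the messages.
- *Decoder $k$.* It looks for the unique $u_k^n$ with second index $j_k$ and $P(u_k^n|o_k^n)\ge2^{-n(H(U_k|O_k)+\eta/4)}$. It outputs the first index of that sequence.

**Analysis of the error probability.** Under $P$, the true sequence fails the threshold with small probability, by Hoeffding's inequality. At most $2^{n(H(U_k|O_k)+\eta/4)}$ other sequences pass it, and each has index $j_k$ with probability $1/L_k$. The error probability under $P$, averaged over labellings, is therefore small.

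**Independence from the state and from the eavesdropper.** Fix $V\in\{S,Z\}$. Let $\mathcal T$ be the set of $(u^n,v^n)$ such that $P(u_J^n|v^n)\le2^{-n(H(U_J|V)-\eta/6)}$ for all $J$. Its complement has small probability. Put
$$\theta(i,j|v^n)=\sum_{u^n:(u^n,v^n)\in\mathcal T}P(u^n|v^n)\,\mathbf 1\{u^n\text{ has labels }(i,j)\}.$$
Two tuples that differ in every component have independent labels. Two tuples that agree exactly in the components $J$ both have labels $(i,j)$ with probability $\Lambda_J/\Lambda_{\mathcal K}^2$. By (5),
$$\operatorname{Var}\theta(i,j|v^n)\le\sum_J\frac{\Lambda_J}{\Lambda_{\mathcal K}^2}\,2^{-n(H(U_J|V)-\eta/6)}\le\frac{2^{K-n\eta/6}}{\Lambda_{\mathcal K}^2}.$$
The mean of $\theta(i,j|v^n)$ does not depend on $(i,j)$. Summing standard deviations and restoring the complement of $\mathcal T$ gives
$$\mathbb E\,\|P_{ijV^n}-\mathrm{unif}\times P_{V^n}\|\le P(\mathcal T^c)+2^{K/2-n\eta/12}.$$
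Fix a labelling for which these two distances and the total error probability are all at most a small number $\tau$.

Now run the scheme with $(i,j)$ uniform and independent of $S^n$. The resulting law $P'$ of the labels, states, inputs and outputs has the same conditional law given $(i,j,S^n)$ as $P$. Hence $\|P'-P\|\le\tau$. It follows that
$$e(i,j)=P'(\text{error}|i,j)+\|P'_{Z^n|ij}-P_{Z^n}\|$$
has mean at most $4\tau$. Fix $j$ for which the mean over $i$ is at most $4\tau$. Call $i$ *bad* if $e(i,j)>2\sqrt\tau$. The fraction of bad tuples is at most $2\sqrt\tau$.

**From the average to every message.** Choose independent uniform bijections $\pi_k:[M_k]\times[n]\to[nM_k]$. A message tuple $m$ has the $n$ candidates $(\pi_k(m_k,t))_k$, $t\in[n]$. Given the earlier candidates, the next one is uniform on a product set containing at least half of each $[nM_k]$. So all $n$ candidates are bad with probability at most $(2^{K+1}\sqrt\tau)^n$.

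This probability decays faster than exponentially, while the number of message tuples is exponential. Hence some choice of bijections gives every $m$ a candidate that is not bad. The encoder uses that candidate, and decoder $k$ inverts $\pi_k$.

For this code, $P_e^{\max}\le2\sqrt\tau$. For any distribution of $m$, each conditional law of $Z^n$ is within $4\sqrt\tau$ of the mixture. Continuity of entropy gives
$$I^{\max}\le h(4\sqrt\tau)+4\sqrt\tau\,n\log|\mathcal Z|,$$
which is small. ∎

Now let $R\in\operatorname{cl}\mathcal R_M$, and choose $R'\in\mathcal R_M$ within $\eta/3$ of $R$ in each coordinate. By Lemma 1 and (3), $(R'-\eta/3)^+\in\mathcal B_{n_0}$ for large $n_0$. Lemma 2, with slack $\eta/3$, gives the codes described in (a). They satisfy $H(m_J|Z^n)\ge\log M_J-I^{\max}$. Therefore $\operatorname{cl}\mathcal R_M\subseteq\mathcal R$.

**The converse.** The next lemma adapts the random-position construction of [14].

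**Lemma 3.** *$\mathcal B_n\subseteq\mathcal R_M$ for every $n$.*

*Proof.* Take an $n$-letter law with auxiliary variables $\bar U_k$, and put $\Xi=(\bar U,X^n,S^n)$. Let $t$ be uniform on $[n]$ and independent of the block. Define
$$G=\begin{cases}\star&t=1,\\(t,\Xi)&t>1,\end{cases}\qquad G'=\begin{cases}(t+1,\Xi)&t<n,\\\star&t=n.\end{cases}$$
These variables have the same distribution, and we let $\mathcal G$ be its support. Let $(X,S,Y,Z)$ be the letters at position $t$. Put $U_k=\bar U_k$ if $t=n$, and let $U_k$ be a blank symbol otherwise.

Let $\alpha_k,\beta,\gamma$ be the conditional laws, given $G$, of the words $O_k^{t-1}$, $Z^{t-1}$ and $S^{t-1}$. The length of each word reveals $t$. Each word is independent of $\Omega=(G',U,X,S,Y,Z)$ given $G$: it is empty if $t=1$, and otherwise this follows from memorylessness. Each condition and each entropy in Definition 3 involves only one of $A_k,B,C$. We may therefore compute with these words in their place.

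Condition (C1) holds because $S^n$ is i.i.d. For (C2), append $O_k$ to $A_k$, and replace the result by the empty word if its length is $n$. Given $G'$, the output has law $\alpha_k$.

For (C3), take an output of $\beta$ with input $G'$. If it is nonempty, split off its last letter. If it is empty, then $G'=\star$; draw a fresh word from $P_{Z^n}$ and split off its last letter. In both cases the result has law $P_{BZ|G'}$. The same construction works for $\gamma$.

Finally, the entropies in (2) vanish given $t<n$. Given $t=n$, the variable $G'$ is constant, and they equal $H(\bar U_J|Z^n)$, $H(\bar U_J|S^n)$ and $H(\bar U_k|O_k^n)$. Thus $\varphi_J=\Phi_J/n$. ∎

Put
$$\psi(x)=h(x)+x\log\Big(|\mathcal S||\mathcal Z|\prod_k|\mathcal Y_k|\Big).$$
This function is concave, and it is increasing on $[0,1/2]$.

Let $R\in\mathcal R$, and take a code as in Definition 2 with $\varepsilon\le1/2$. It defines an $n$-letter law with $U_k=m_k$, for which
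$$H(m_J|S^n)=\log M_J\ge H(m_J|Z^n)\ge n(R_J-\varepsilon).$$
Fano's inequality gives $H(m_k|O_k^n)\le h(\varepsilon)+\varepsilon\log M_k$. Also $\log M_k\le n\log|\mathcal Y_k|+H(m_k|O_k^n)$. Together these give $H(m_k|O_k^n)\le2n\psi(\varepsilon)$.

By (3) and Lemma 3, $(R-\varepsilon-2\psi(\varepsilon))^+\in\mathcal R_M$. Letting $\varepsilon\to0$ proves $\mathcal R=\operatorname{cl}\mathcal R_M$, and with it part (a).

**The strong converse.** We condition on a good event, as Tyagi and Watanabe do [16]. This distorts both the state law and the channel. We restore them by changing few letters, which changes entropies little, as in [20]. The tool is the following.

**Lemma 4** (Marton [21]). *Let $Q$ be a product distribution on words of length $n$, and let $\tilde Q$ be any distribution on such words. Some coupling of $\tilde Q$ and $Q$ has expected Hamming distance at most $\sqrt{nD(\tilde Q\|Q)}$.*

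Consider a code with uniform messages, joint law $P$, and $\sigma:=1-P_e-\delta>0$. Put $\lambda=\log(2/\sigma)$ and $\zeta=2\sqrt{\lambda/n}$. We show that
$$\zeta\le\tfrac12\quad\Longrightarrow\quad\Big(\big(\tfrac1n\log M_k\big)_k-3\psi(\zeta)\Big)^+\in\mathcal B_n.\tag{6}$$

*Change of measure.* The set $\{P(z^n|m)>2^\lambda P(z^n)\}$ has probability at most $\sigma/2$ under $P_mP_{Z^n}$, and hence at most $\delta+\sigma/2$ under $P$. Let $\mathcal E$ be the event that $(m,Z^n)$ avoids this set and all decoders are correct. Then $P(\mathcal E)\ge\sigma/2=2^{-\lambda}$.

The law $\tilde P=P(\cdot|\mathcal E)$ satisfies $D(\tilde P\|P)\le\lambda$ and
$$\tilde P(m,v^n)\le2^{2\lambda}P(v^n)/M_{\mathcal K}\qquad\text{for }V=S\text{ and }V=Z .$$
Let $(m,X^n,\tilde S^n,\tilde Y^n,\tilde Z^n)$ have law $\tilde P$. Sum the last inequality over the messages outside $J$, take logarithms and expectations, and use $D(\tilde P_{V^n}\|P_{V^n})\ge0$. Since decoding is correct on $\mathcal E$, we obtain
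$$H(m_J|\tilde V^n)\ge\log M_J-2\lambda,\qquad H(m_k|\tilde O_k^n)=0.\tag{7}$$

*Restoring the state and the channel.* Write $W=(Y,Z)$. By the chain rule, $D(\tilde P_{S^n}\|P_s^{\otimes n})\le\lambda$. Likewise, the average divergence of $\tilde P_{W^n|mX^nS^n}$ from $T^{\otimes n}$ is at most $\lambda$. Perform three steps with independent randomness.

1. By Lemma 4, draw $\hat S^n$ from $\tilde S^n$ alone, so that $\hat S^n\sim P_s^{\otimes n}$ and their expected distance is at most $\sqrt{n\lambda}$.
2. Given $(m,X^n,\tilde S^n)$, couple $\tilde W^n$ with $\check W^n\sim T^{\otimes n}(\cdot|X^n,\tilde S^n)$. By Lemma 4 and Jensen's inequality, the expected distance is at most $\sqrt{n\lambda}$.
3. Put $\hat W(i)=\check W(i)$ if $\hat S(i)=\tilde S(i)$. Otherwise draw $\hat W(i)$ afresh from $T(\cdot|X(i),\hat S(i))$.

Given $(m,X^n,\tilde S^n)$, the words $\check W^n$ and $\hat S^n$ are independent. So, given $(m,X^n,\tilde S^n,\hat S^n)$, the word $\hat W^n$ has law $T^{\otimes n}(\cdot|X^n,\hat S^n)$. Thus $(m,X^n,\hat S^n,\hat W^n)$ follows an $n$-letter law with $U_k=m_k$. The $m_k$ may now depend on each other and on the state, which such a law allows.

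The expected fraction of positions where $(\hat S,\hat W)$ and $(\tilde S,\tilde W)$ differ is at most $\zeta$. For $V\in\{S,Z,O_k\}$, Fano's inequality at each position and the concavity of $\psi$ bound both $H(\hat V^n|\tilde V^n)$ and $H(\tilde V^n|\hat V^n)$ by $n\psi(\zeta)$. Replacing tildes by hats therefore changes each entropy in (7) by at most $n\psi(\zeta)$. Since $2\lambda=n\zeta^2/2\le n\psi(\zeta)$,
$$\Phi_J\ge\log M_J-(|J|+2)\,n\psi(\zeta)\ge\log M_J-3|J|\,n\psi(\zeta).$$
Now (3) gives (6).

Let $R\notin\mathcal R$. As $\mathcal R$ is closed, there is $\zeta_0\in(0,1/2]$ with $(R-3\psi(\zeta_0))^+\notin\mathcal R$. Since $\mathcal B_n\subseteq\mathcal R$, (6) shows that a code with rates at least $R$ and $\sigma>0$ must have $\zeta>\zeta_0$. This means $\sigma<2^{1-n\zeta_0^2/4}$. Part (b) follows with $\nu=\zeta_0^2/4$, and Theorem 4 is proved. ∎

## V. The case of erasure channels

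We now evaluate the region for a family of channels in the model of [12]. Fix an integer $d\ge2$ and $p\in(0,1/2]$. Put $q=1/d$ and $r=d-1$, so that $qr=1-q$.

The state consists of a mode $\Theta\in\{\mathsf a,\mathsf b,\mathsf o\}$, with probabilities $p,p,1-2p$, and an independent key $\kappa$ uniform on $\mathbb F_2^r$. Only the first receiver holds the key:
$$S_1=(\Theta,\kappa),\qquad S_2=\Theta .$$
The input is $X\in\mathbb F_2^d$. Let $N$ be its first $r$ coordinates and $\Pi$ the sum of all $d$ coordinates, so that $(N,\Pi)$ determines $X$. The output $Z$ always includes the mode. Apart from this, the outputs are as follows, with independent erasures.

| Mode | $Y_1$ | $Y_2$ | $Z$ |
|---|---|---|---|
| $\mathsf a$ | $N$ | $N$ with probability $q$, else blank | blank |
| $\mathsf b$ | blank | $(\Pi,N)$ with probability $1-q$, else $\Pi$ | $X$ with one uniformly chosen coordinate erased |
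| $\mathsf o$ | blank | blank | blank |

We compare the capacity region with a set that is more permissive than $\mathcal B_n$.

**Definition 5.** Let $\mathcal L_n$ be the set of $R\in\mathbb R_+^2$ such that, for some $P(v,x^n|s^n)$ and some function $Q$ of $V$,
$$nR_2\le\Sigma,\qquad nR_2\le\Upsilon,\qquad n(R_1+R_2)\le\Upsilon+H(Y_1^n|V,S^n),\tag{8}$$
where $\Sigma=I(V;O_2^n|Q)-I(V;Z^n|Q)$ and $\Upsilon=I(V;O_2^n)-I(V;S^n)$.

Here $V$ stands for all the code layers decoded by receiver 2. The first inequality is the secrecy constraint of [6], with the inner layer $Q$ allowed at no cost. The other two belong to the capacity region of the semideterministic channel without secrecy [22]. No secrecy is required for $m_1$.

Let $n_{\mathsf a}$ and $n_{\mathsf b}$ count the modes $\mathsf a$ and $\mathsf b$ in $n$ uses. Put
$$\mu_n=\tfrac1n\,\mathbb E\min(n_{\mathsf a},n_{\mathsf b}),\qquad R^*=\big(pr,\;p+p(1-q)^2\big),$$
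$$\operatorname{gap}(R)=(qR_1^*+R_2^*)-(qR_1+R_2).$$

**Theorem 6.** *For this channel the following hold.*

*(i) $\mathcal R=\{R\in\mathbb R_+^2:\ R_1\le pr,\ \ q^2R_1+R_2\le p(2-q)\}$. In particular, $R^*\in\mathcal R$.*

*(ii) For every $n$, we have $\mathcal B_n\subseteq\mathcal L_n$, and every $R\in\operatorname{co}\mathcal L_n$ satisfies $\operatorname{gap}(R)\ge(1-q)^2(p-\mu_n)>0$.*

*(iii) For every integer $L\ge0$, some admissible law with $|\mathcal G|=1+2^r+\dots+2^{rL}$ gives a pair with $R_1=pr$ and gap $(1-q)^2p/(L+1)$. Every pair given by an admissible law with $|\mathcal G|\ge2$ has gap at least $2^{-11}p/\log|\mathcal G|$.*

Since $\mu_1=0$, the region $\operatorname{co}\mathcal R_I$ allows only $R_2\le p$ at $R_1=pr$. The true value is larger by the factor $1+(1-q)^2$, which is $5/4$ for $d=2$ and tends to 2 as $d$ grows. The proof shows that $\mathcal R_I$ is tight on both axes, so the loss comes from serving the two receivers together.

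For $d=2$ and $L=1$, three memory states give gap $p/8$. On the other hand, $\mu_n\le\mathbb E[n_{\mathsf a}n_{\mathsf b}]/n=(n-1)p^2$. This pair therefore lies outside $\operatorname{co}\mathcal L_n$ for every $n\le1/(2p)$.

### A. Reusing the signal of one receiver raises the rate of the other

In mode $\mathsf b$, a uniform $N$ hides the parity $\Pi$ from the eavesdropper. The encoder can take this randomness from a word already sent to receiver 1 in mode $\mathsf a$. Receiver 2 has sometimes overheard that word, so $N$ can carry data too. The key keeps the reused word independent of $m_1$. The use of keys as wiretap randomization appears, for a common message, in [23].

Let $G$ be a queue of elements of $\mathbb F_2^r$. Its length $\ell$ is uniform on $\{0,\dots,L\}$, and its entries are independent and uniform. Take $G,S,X$ independent, with $X$ uniform. Define $G',U_1,U_2$ as follows.

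| Case | $G'$ | $U_1$ | $U_2$ |
|---|---|---|---|
| $\mathsf a$, $\ell<L$ | append $N$ to $G$ | $\kappa$ | blank |
| $\mathsf a$, $\ell=L$ | $G$ | $(\kappa,N)$ | blank |
| $\mathsf b$, $\ell>0$ | remove the first entry $F$ | $(\kappa,F)$ | $(\Pi,N+F)$ |
| $\mathsf b$, $\ell=0$ | $G$ | $\kappa$ | $\Pi$ |
| $\mathsf o$ | $G$ | $\kappa$ | blank |

Put $A_1=G$ and $B=C=\ell$. Let $A_2$ be $G$ with each entry independently kept with probability $q$ and erased otherwise.

The transition matrix of the length is symmetric and the entries stay uniform, so (C1) holds. Each decoder knows the mode and can update its own copy of the queue from its output, which gives (C2). Given $(\ell,S,Z)$, the queue $G'$ is uniform among queues of its length. Hence the law of $(\ell,S,Z)$ given $G'$ depends only on that length, which gives (C3).

The third case has probability $\rho=pL/(L+1)$. The second and fourth each have probability $p-\rho$. Any $d-1$ coordinates of $X$ are independent of $\Pi$. Counting independent uniform bits gives the following conditional entropies.

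| Conditioning | $U_1$ | $U_2$ | $(U_1,U_2)$ |
|---|---|---|---|
| $(S,C,G')$ | $pr$ | $p+\rho r$ | $pr+p+\rho r$ |
| $(Z,B,G')$ | $pr+r$ | $p+\rho r$ | $pr+p+r$ |

The first row attains the minimum in every column. Also $H(U_1|O_1,A_1)=0$. In the third case, receiver 2 sees both $F$ and $N$ with probability $q(1-q)$, and otherwise $N+F$ is uniform to it. Thus $H(U_2|O_2,A_2)=\rho r(1-q(1-q))$, and
$$\varphi_{\{1\}}=pr,\qquad\varphi_{\{2\}}=p+\rho(1-q)^2,\qquad\varphi_{\{1,2\}}=\varphi_{\{1\}}+\varphi_{\{2\}}.$$
This proves the first claim of (iii). The choice $L=0$ gives $(pr,p)\in\mathcal R_I$, and letting $L\to\infty$ gives $R^*\in\mathcal R$.

Next take no memory, $X$ uniform and $U_1$ constant. Let $U_2$ be $N$ in mode $\mathsf a$, $\Pi$ in mode $\mathsf b$, and blank otherwise. Then $H(U_2|S)=H(U_2|Z)=pr+p$ and $H(U_2|O_2)=p(1-q)r$. Hence $(0,p(2-q))\in\mathcal R_I$. Time sharing between this point and $R^*$ achieves the region in (i).

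### B. Blocks of a fixed length always lose rate

To see that $\mathcal B_n\subseteq\mathcal L_n$, take $V=U_2$ and $Q$ constant. The first two inequalities of (8) follow from $nR_2\le\Phi_{\{2\}}$. The third follows from
$$\Phi_{\{1,2\}}\le\Upsilon+H(U_1|U_2,S^n)-H(U_1|O_1^n)\le\Upsilon+I(U_1;Y_1^n|U_2,S^n).$$
Similarly, $\Phi_{\{1\}}\le I(U_1;Y_1^n|S^n)\le npr$, so $R_1\le pr$ on $\mathcal B_n$.

Now fix $(Q,V)$ as in Definition 5. Let $\Gamma$ consist of $\Theta^n$ and all erasure patterns. The patterns are independent of $(V,X^n,S^n)$. Write $\bar H$ and $\bar I$ for quantities conditioned on $\Gamma$. Each observer knows the modes and its own pattern, and $I(V;S^n)\ge I(V;\Theta^n)$. Therefore
$$\begin{aligned}
\Sigma&=\bar H(Y_2^n|Q)-\bar H(Z^n|Q)+\bar H(Z^n|V)-\bar H(Y_2^n|V),\\
\Upsilon&\le\bar H(Y_2^n)-\bar H(Y_2^n|V).
\end{aligned}\tag{9}$$

Let $N_{\mathsf a}$, $N_{\mathsf b}$ and $\Pi_{\mathsf b}$ list the values of $N$ and $\Pi$ in the indicated modes. Put $\xi=\bar H(N_{\mathsf a}|V)$ and $\iota=\bar I(N_{\mathsf a};N_{\mathsf b}|V,\Pi_{\mathsf b})$. Then
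$$H(Y_1^n|V,S^n)\le\xi,\qquad\iota\le\xi,\qquad\iota\le rn\mu_n.\tag{10}$$
We bound the terms of (9) in three steps.

*First,* counting output bits gives
$$\bar H(Y_2^n)\le np\,[\,qr+1+(1-q)r\,]=npd.\tag{11}$$

*Second,* put $W_i=(Q,Y_2^{i-1},Z(i+1),\dots,Z(n))$. The telescoping identity of Csiszár and Körner [3] gives
$$\bar H(Y_2^n|Q)-\bar H(Z^n|Q)=\sum_i\big[\bar H(Y_2(i)|W_i)-\bar H(Z(i)|W_i)\big].$$
The erasure pattern at time $i$ is independent of $X(i)$, $W_i$ and the rest of $\Gamma$, taken jointly. Fix the values of $W_i$ and of the rest of $\Gamma$. The $i$-th term is zero in mode $\mathsf o$ and at most $qr$ in mode $\mathsf a$. In mode $\mathsf b$ it equals
$$qH(\Pi)+(1-q)H(X)-\frac1d\sum_{j=1}^dH(X_{\setminus j}),$$
where $X_{\setminus j}$ omits coordinate $j$. This is at most $q$, by Han's inequality $\sum_jH(X_{\setminus j})\ge(d-1)H(X)$ [24]. As $qr+q=1$,
$$\bar H(Y_2^n|Q)-\bar H(Z^n|Q)\le np.\tag{12}$$

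*Third,* suppose each letter of a random word is kept with probability $\theta$, independently of the word. Given the pattern, the kept letters have at least a fraction $\theta$ of the word's entropy. To see this, expand by the chain rule and condition each kept letter on all earlier letters. The same holds conditionally on any variable, provided the pattern is independent of that variable and the word jointly.

Let $\tilde N_{\mathsf a}$ and $\tilde N_{\mathsf b}$ be the parts seen by receiver 2. Write $H'$ for entropy given $(\Gamma,V,\Pi_{\mathsf b})$. Applying this fact first to $N_{\mathsf a}$ and then to $N_{\mathsf b}$ gives
$$\begin{aligned}
H'(\tilde N_{\mathsf a},\tilde N_{\mathsf b})&\ge H'(\tilde N_{\mathsf b})+qH'(N_{\mathsf a}|\tilde N_{\mathsf b})\\
&=qH'(N_{\mathsf a})+(1-q)H'(\tilde N_{\mathsf b})+qH'(\tilde N_{\mathsf b}|N_{\mathsf a})\\
&\ge qH'(N_{\mathsf a})+(1-q)^2H'(N_{\mathsf b})+q(1-q)H'(N_{\mathsf b}|N_{\mathsf a})\\
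&=qH'(N_{\mathsf a})+(1-q)H'(N_{\mathsf b})-q(1-q)\iota .
\end{aligned}$$
Add $\bar H(\Pi_{\mathsf b}|V)$ to both sides. Since $Z^n$ is a function of $(\Gamma,N_{\mathsf b},\Pi_{\mathsf b})$, we get
$$\bar H(Y_2^n|V)\ge q\xi+(1-q)\bar H(Z^n|V)-q(1-q)\iota.\tag{13}$$

Substituting (11)–(13) in (9) yields
$$q\Upsilon+(1-q)\Sigma\le np(2-q)-q\xi+q(1-q)\iota .$$
Together with (8) and (10), this gives
$$n(qR_1+R_2)\le q\Upsilon+(1-q)\Sigma+q\xi\le np(2-q)+(1-q)^2n\mu_n,\tag{14}$$
$$n(q^2R_1+R_2)\le q\Upsilon+(1-q)\Sigma+q^2\xi\le np(2-q).\tag{15}$$

We have $qR_1^*+R_2^*=p(2-q)+(1-q)^2p$ and $p-\mu_n=\mathbb E|n_{\mathsf a}-n_{\mathsf b}|/(2n)>0$. So (14) proves (ii). Section IV shows that $\mathcal R=\operatorname{cl}\bigcup_n\mathcal B_n$. Hence (15) and the bound $R_1\le pr$ complete the proof of (i).

### C. The size of the memory cannot be bounded

Put $\Delta=n_{\mathsf a}-n_{\mathsf b}$. Then $\mathbb E\Delta^2=2pn$. If $2pn\ge1$, then $\mathbb E\Delta^4\le2pn+3(2pn)^2\le4(2pn)^2$. Hölder's inequality gives
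$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac{\sqrt{2pn}}2,\qquad\text{so}\qquad p-\mu_n\ge\sqrt{\frac p{8n}} .$$

Let $R$ satisfy (2) for an admissible law, and put $\omega=\log|\mathcal G|\ge1$. By Lemma 1 and (3), $(R-\omega/n)^+\in\mathcal B_n$ for every $n$. Since $(1-q)^2\ge1/4$, part (ii) gives
$$\operatorname{gap}(R)\ge\frac14\sqrt{\frac p{8n}}-\frac{2\omega}n\qquad\text{whenever }2pn\ge1 .$$
Take $n=\lceil2^{11}\omega^2/p\rceil$. The second term is then at most half the first, and $n\le2^{13}\omega^2/p$. Therefore $\operatorname{gap}(R)\ge2^{-11}p/\omega$. This completes the proof of Theorem 6. ∎

For fixed $d$ and $p$, the smallest gap thus has exact order $1/\log|\mathcal G|$, and the closure in Theorem 4 cannot be dropped. Salek and Smith prove that the memory must be unbounded in their formula with independent message variables, and they leave the question open when binning is allowed [14]. Theorem 6(iii) answers the corresponding question for our formula, which allows binning. It does not settle their question for channels without state or secrecy.

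## VI. Conclusion

With stationary memory variables and a closure, the inequalities of Le Treust, Zaidi and Lasaulce describe the secrecy capacity region of every finite broadcast wiretap channel with asymmetric side information. The region is the same under weak secrecy and under exponential semantic security, and it obeys an exponential strong converse. The erasure family shows that memory gives rates which the earlier bound misses at every block length, and that its size cannot be bounded in our formula. It would be useful to identify the channels for which a small memory suffices, and to extend the characterization to continuous alphabets.
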